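\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsthm,amssymb,fullpage}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bs}{{\bm s}}
\newcommand{\bo}{{\bm o}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zivny}{\v{Z}ivn\'y}

\title{A Case-Free Proof of the $1/2$-Approximation\\
for $k$-Submodular Function Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Iwata, Tanigawa, and Yoshida
that the maximum of a nonnegative $k$-submodular function can be approximated
within a factor of $1/2$ in randomized polynomial time. For each element, the
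algorithm either takes the best label or tosses a fair coin between the best
two. When the probability of the coin toss is a suitable linear function of
the ratio of the two marginal gains, the analysis reduces to one convex
combination. It needs no case distinction and no quadratic inequality.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements. A set function $g:2^V\to\bbR$ is
\emph{submodular} if $g(X)+g(Z)\geq g(X\cup Z)+g(X\cap Z)$ for all
$X,Z\subseteq V$. For nonnegative $g$ given by a value oracle, the randomized
double greedy algorithm of Buchbinder, Feldman, Naor, and
Schwartz~\cite{bfns} obtains half of the maximum in expectation, and no larger
constant is attainable with polynomially many queries~\cite{fmv}.

Our subject is the generalization due to Huber and Kolmogorov~\cite{hk}, in
which an element either receives a label from $[k]=\{1,\dots,k\}$ or is left
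unlabeled, written as $0$. For $\bx,\bz\in\{0,1,\dots,k\}^V$, the vector
$\bx\sqcap\bz$ keeps the entries on which $\bx$ and $\bz$ agree and is $0$
elsewhere. The vector $\bx\sqcup\bz$ is $0$ where $\bx$ and $\bz$ have
distinct nonzero entries and is their maximum elsewhere. A function
$f:\{0,1,\dots,k\}^V\to\bbR$ is \emph{$k$-submodular} if
\[
 f(\bx)+f(\bz)\geq f(\bx\sqcup\bz)+f(\bx\sqcap\bz)
 \qquad\text{for all $\bx$ and $\bz$}.
\]
We assume $k\geq2$. The submodular case $k=1$ is recovered at the end of
Section~\ref{sec:main}.

Ward and \Zivny~\cite{wz} and Iwata, Tanigawa, and Yoshida~\cite{ity13} turned
double greedy into a randomized greedy framework, which gives the ratio $1/2$
for $k=2$. The main theorem of Iwata, Tanigawa, and Yoshida~\cite{ity} is that
$1/2$ is attainable for every $k$. Their algorithm uses one of three
distributions, depending on how many marginal gains are positive, and its
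analysis goes through about ten cases. Better ratios for $k\geq3$ were later
obtained, by considerably longer arguments, by Oshima~\cite{oshima} and
Aggarwal~\cite{aggarwal}. No constant above $1/2$ is valid for all
$k$~\cite{ity}.

The simplest earlier proof that we know, and the closest to ours, is contained
in the work of Chen, Chen, Gao, Jiang, Wang, and Yang~\cite{top2} on
constrained maximization. They show that it is enough to randomize between the
two labels with the largest gains $y_1\geq y_2$. They truncate these gains at
zero and take the first label with probability $p=y_1/(y_1+y_2)$. After
treating $y_1=0$ separately, they bound the loss of one step by
$\max\{2(1-p)y_1,2py_2\}$. For this they distinguish whether the optimal label
is the first, the second, or another one, and split the last case by a sign
\cite[Lemmas~3.1 and~3.2(i)]{top2}. Comparing the loss with the gain then
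amounts to the inequality $2y_1y_2\leq y_1^2+y_2^2$, as in~\cite{bfns}.

We keep the framework of~\cite{bfns,ity13,wz} and the restriction to two
labels from~\cite{top2}, but give up proportional sampling. The new ingredient
is the following rule: write $y_2=(1-2t)y_1$, take the best label with
probability $t$, and otherwise toss a fair coin between the two. This rule
needs no truncation, and a single estimate handles all signs of the gains and
all positions of the optimal label. The quadratic inequality disappears as
well. The ratio and the $O(kn)$ query bound are those of~\cite{ity}.

Only two standard consequences of $k$-submodularity are needed. Let
$\bx_{e\to i}$ be $\bx$ with its entry at $e$ replaced by $i$, and for
$\bx(e)=0$ put $\Delta_{e,i}f(\bx)=f(\bx_{e\to i})-f(\bx)$. Write
$\bx\preceq\bz$ if $\bz$ agrees with $\bx$ wherever $\bx$ is nonzero. If
$\bx\preceq\bz$ and $\bz(e)=0$, then we have \emph{orthant submodularity} and
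\emph{pairwise monotonicity}:
\begin{align}
 \Delta_{e,i}f(\bx)&\geq\Delta_{e,i}f(\bz) && (i\in[k]), \label{eq:orthant}\\
 \Delta_{e,i}f(\bz)+\Delta_{e,j}f(\bz)&\geq0 && (i,j\in[k],\ i\neq j).
 \label{eq:pairwise}
\end{align}
Indeed, \eqref{eq:orthant} is the defining inequality for $\bx_{e\to i}$ and
$\bz$, for which $\sqcup$ gives $\bz_{e\to i}$ and $\sqcap$ gives $\bx$.
Likewise \eqref{eq:pairwise} is the defining inequality for $\bz_{e\to i}$ and
$\bz_{e\to j}$, for which both operations give $\bz$.

Section~\ref{sec:main} contains the algorithm and the entire proof.
Section~\ref{sec:geometric} is a supplement, which reproves the guarantee for
the particular algorithm of~\cite{ity}. The separate results of that paper on
monotone functions, hardness, and skew-bisubmodularity are not treated here.

\section{An approximation algorithm for $k$-submodular functions}
\label{sec:main}

\subsection{Framework}

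A \emph{randomized greedy algorithm} starts from $\bs=\bzero$ and visits the
elements of $V$ in an arbitrary order. At an element $e$ it computes the gains
$y_i=\Delta_{e,i}f(\bs)$ for $i\in[k]$, draws a random label $I\in[k]$, and
sets $\bs(e)=I$. We call $a\in\bbR^k$ \emph{admissible} in this iteration if
\[
 a_i\leq y_i\quad(i\in[k])\qquad\text{and}\qquad
 a_i+a_j\geq0\quad(i\neq j).
\]
The next lemma is the usual hybrid argument of~\cite{bfns,ity13,wz,ity},
arranged so that $\bo$ need not label every element.

\begin{lemma}\label{lem:framework}
Suppose that in every iteration, given the current $\bs$,
\begin{equation}\label{eq:goal}
 \E[y_I+a_I]\geq\max_{i\in[k]}a_i\qquad\text{for every admissible $a$}.
\end{equation}
Then the output satisfies $2\,\E[f(\bs)]\geq f(\bo)+f(\bzero)$ for every
$\bo\in\{0,1,\dots,k\}^V$.
\end{lemma}

\begin{proof}
Let $\bh$ agree with $\bs$ on the visited elements and with $\bo$ on the
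others. The sum $f(\bs)+f(\bh)$ starts at $f(\bzero)+f(\bo)$ and ends at
$2f(\bs)$, so it is enough to show that no iteration decreases it in
expectation.

Condition on $\bs$ just before $e$ is visited. Put $\bz=\bh_{e\to0}$ and
$a_i=f(\bz_{e\to i})-f(\bz)$ for $0\leq i\leq k$. Since $\bs\preceq\bz$, the
vector $(a_1,\dots,a_k)$ is admissible by \eqref{eq:orthant} and
\eqref{eq:pairwise}. In particular $\max_{i\in[k]}a_i\geq0=a_0$. The iteration
adds $y_I$ to $f(\bs)$ and $a_I-a_{\bo(e)}$ to $f(\bh)$, and the expected
total is nonnegative by \eqref{eq:goal}.
\end{proof}

\subsection{A $\frac12$-approximation algorithm}

Our choice of $I$ is given in Algorithm~\ref{alg:main}. The two largest gains
satisfy $-y_1\leq y_2\leq y_1$ by \eqref{eq:pairwise}, so the required number
$t$ exists. Explicitly, $t=(y_1-y_2)/(2y_1)$, and any $t\in[0,1]$ will do if
$y_1=0$. The algorithm uses $kn+1$ queries and $O(kn)$ other operations.

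\begin{algorithm}[ht]
\caption{}\label{alg:main}
\begin{algorithmic}
\STATE $\bs\leftarrow\bzero$.
\FOR{each $e\in V$}
 \STATE Compute $y_i=\Delta_{e,i}f(\bs)$ for $i\in[k]$.
 \STATE For this iteration, name the labels so that $y_1\geq y_2\geq y_i$ for
        all $i\geq3$.
 \STATE Take $t\in[0,1]$ with $y_2=(1-2t)y_1$.
 \STATE With probability $t$ let $I=1$; otherwise draw $I$ uniformly from
        $\{1,2\}$.
 \STATE $\bs(e)\leftarrow I$.
\ENDFOR
\RETURN $\bs$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every nonnegative $k$-submodular function $f$, the output of
Algorithm~\ref{alg:main} satisfies $\E[f(\bs)]\geq\frac12\max f$.
\end{theorem}

\begin{proof}
Let $a$ be admissible. We have
\[
 \E[y_I]\geq\frac{y_1+y_2}{2}=(1-t)y_1
 \qquad\text{and}\qquad
 \E[a_I]=ta_1+(1-t)\frac{a_1+a_2}{2}\geq ta_1 .
\]
Therefore
\begin{equation}\label{eq:chain}
 \E[y_I+a_I]\ \geq\ (1-t)y_1+ta_1\ \geq\ \max\{a_1,y_2\}
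 \ \geq\ \max_{i\in[k]}a_i .
\end{equation}
In the middle step, the convex combination is at least $a_1$ because
$y_1\geq a_1$, and it is at least $(1-2t)y_1=y_2$ because
$a_1\geq-a_2\geq-y_1$. The last step holds because $y_2\geq y_i\geq a_i$ for
$i\geq2$. Now apply Lemma~\ref{lem:framework} to a maximizer $\bo$ and use
$f(\bzero)\geq0$.
\end{proof}

The case $k=1$ follows by the known embedding of submodular functions into
the case $k=2$ (cf.~\cite{ity13,wz}). Given a nonnegative submodular $g$, let
$f(\bx)=g(X_1)+g(V\setminus X_2)$, where $X_i$ is the set of elements with
label $i$. With $g(e\mid Z)=g(Z\cup\{e\})-g(Z)$, the two gains of an unlabeled
element $e$ are $g(e\mid X_1)$ and $-g(e\mid V\setminus(X_2\cup\{e\}))$. By
submodularity they satisfy \eqref{eq:orthant} and \eqref{eq:pairwise}, which
is all that the proof uses besides $f(\bzero)\geq0$. Since $f(\bx)=2g(X_1)$
whenever $\bx$ labels every element, the elements given label~$1$ in the
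output form a $\frac12$-approximate maximizer of $g$ in expectation.

\section{The geometric distribution}\label{sec:geometric}

Theorem~2.3 of~\cite{ity} is phrased for a specific distribution
$p_i=\Pr[I=i]$. For completeness we verify \eqref{eq:goal} for it too, using
\eqref{eq:chain} and a condensed form of the calculation in~\cite{ity}. Sort
the gains as $y_1\geq\dots\geq y_k$, and let $r$ be the number of positive
ones. The nonzero probabilities are
\[
\begin{cases}
 p_1=1 & \text{if $r\leq1$},\\
 p_i=y_i/(y_1+y_2)\ \ (i=1,2) & \text{if $r=2$},\\
 p_i=2^{-i}\ \ (i<r),\quad p_r=2^{-(r-1)} & \text{if $r\geq3$}.
\end{cases}
\]

\begin{proposition}[Iwata, Tanigawa, and Yoshida~\cite{ity}]
This distribution satisfies \eqref{eq:goal}, and hence it also gives a
$\frac12$-approximation.
\end{proposition}

\begin{proof}
Let $a$ be admissible. If $r\leq1$, then $y_1\geq a_1\geq-a_2\geq0\geq a_i$
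for $i\geq2$, and \eqref{eq:goal} follows.

If $r=2$, then $I$ is drawn as in Algorithm~\ref{alg:main}, but with
$t=(y_1-y_2)/(y_1+y_2)$. The chain \eqref{eq:chain} remains valid, since
$t\geq(y_1-y_2)/(2y_1)$ gives $(y_1+y_2)/2\geq(1-t)y_1$, and
$a_1\geq-a_2\geq-y_2$ gives $(1-t)y_1+ta_1\geq y_1-t(y_1+y_2)=y_2$.

Let $r\geq3$. Any probability vector $w$ with entries at most $1/2$ satisfies
$\sum_iw_ia_i\geq0$ (see also \cite[Lemma~2]{aggarwal}). Indeed, if some $a_j$
is negative, then all the other $a_i$ are at least $|a_j|$, so the sum is at
least $(1-2w_j)|a_j|$. Now fix $\ell\in[k]$. If $\ell\geq r$, then
$\E[y_I]\geq y_\ell\geq a_\ell$, and $w=p$ gives $\E[a_I]\geq0$. If $\ell<r$,
use $y_i\geq a_\ell$ for $i\leq\ell$ and $y_i\geq a_i$ for $i>\ell$. As
$\sum_{i\leq\ell}p_i+p_\ell=1$, we obtain
\[
 \E[y_I+a_I]\geq a_\ell+\sum_{i<\ell}p_ia_i+\sum_{i>\ell}2p_ia_i\geq a_\ell,
\]
because the coefficients in the two sums add up to $1$ and none exceeds $1/2$.
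\end{proof}

\end{document}
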